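# Conditional Guarantees in Conformal Prediction by Moving One Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Gibbs, Cherian and Candès that a quantile regression which includes the test point gives finite-sample coverage over a whole class of covariate shifts. Known proofs combine an optimality condition with a separate bound on the number of interpolated points. That bound comes from a general position argument for linear classes, and from stability, covering and moment estimates for kernel classes. We replace both with one observation: if changing a single score leaves the interpolated set unchanged, then the difference of the two fits vanishes at every other interpolated point. Together with one first order inequality, this proves the theorem in both its finite and its infinite dimensional form in about a page, without subgradients or null sets in several dimensions. For a kernel class with $d$ unpenalized features and penalty level $\lambda$, the same observation improves the interpolation error rate from $d\log(n)/(\lambda n)$ to $(d+1/\lambda)/n$ and removes the moment conditions.

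## 1 Introduction

Let $(X_1,Y_1),\dots,(X_{n+1},Y_{n+1})$ be independent draws from an unknown distribution $P$, and suppose that we see everything except $Y_{n+1}$. We want a set $\hat C(X_{n+1})$ that contains the missing response with probability $1-\alpha$. Conformal prediction achieves this on average over $X_{n+1}$ (Vovk et al., 2005). For continuous covariates, no informative distribution-free method achieves it conditionally on $X_{n+1}$ (Vovk, 2012; Barber et al., 2021).

Gibbs, Cherian and Candès (2025a), hereafter GCC, study the intermediate target
$$
\mathbb E\big[f(X_{n+1})\big(\mathbf 1\{Y_{n+1}\in\hat C(X_{n+1})\}-(1-\alpha)\big)\big]=0\qquad\text{for all } f\in\mathcal F,
$$
where the user chooses the vector space $\mathcal F$. This includes coverage on groups, considered earlier by Barber et al. (2021) and Jung et al. (2023), and coverage under a known covariate shift, considered by Tibshirani et al. (2019). The main theorem of GCC (their Theorem 2, with Theorem 3 as its general form) says that an augmented quantile regression over $\mathcal F$ meets the target up to two errors. One is the derivative of the penalty, and the other is due to the data points that the fit interpolates. This article gives a simpler proof of both forms under the original hypotheses.

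### 1.1 Preview of contributions

The proof consists of two perturbations.

**Moving the fit.** Adding a small multiple of $f$ to the fit cannot lower the objective. This idea is classical. We record it as a single inequality, valid for $f$ of any sign, which contains both the one-sided and the two-sided guarantee.

**Moving one score.** Suppose that two values $s\ne s'$ of the $i$th score lead to fits $g,g'$ that interpolate the same set of indices $I\ni i$. Then
$$
h=\frac{g-g'}{s-s'}\in\mathcal F\qquad\text{satisfies}\qquad h(X_j)=\mathbf 1\{j=i\}\ \text{ for all } j\in I. \tag{1.1}
$$
We call any $h\in\mathcal F$ with this property a *Lagrange function* for $i$. There are finitely many possible sets $I$, so all but finitely many $s$ have a partner $s'$. Lagrange functions for different indices are linearly independent, and so $|I|\le\dim\mathcal F$.

The second step is the main simplification. Unlike a general position argument, it remains useful when $\mathcal F$ is infinite dimensional. There it replaces the seven lemmas behind the kernel bound of GCC with two short ones and gives a stronger conclusion.

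### 1.2 Outline

Section 2 states the finite dimensional theorem and compares our argument with earlier ones. Section 3 states the general theorem and the kernel bound. Appendix A.1 contains the whole proof of the two theorems. Appendix A.2 proves the kernel bound and is not needed for them.

**Notation.** Fix $\alpha\in(0,1)$ and a real-valued conformity score $S(x,y)$, and put $S_i=S(X_i,Y_i)$. We write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. The pinball loss is
$$
\ell_\alpha(\theta,s)=\alpha(\theta-s)+(s-\theta)_+ .
$$
The symbols $\mathbb P$ and $\mathbb E$ refer to i.i.d. sampling. For $f\ge0$ with $\mathbb E f(X)>0$, let $\mathbb P_f$ have density $f(X_{n+1})/\mathbb E f(X)$ with respect to $\mathbb P$. This tilts the test covariate by $f$ and changes neither the calibration data nor the law of $Y\mid X$. A distribution is *continuous* if it has no atoms.

We keep the conventions of GCC. Minimizers exist and are selected by a measurable rule that ignores the order of the covariate–score pairs. The weight $f$ is integrable, so that the target is defined.

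## 2 Coverage under finite dimensional shifts

### 2.1 Warm-up: constant thresholds

Let $\hat\theta$ minimize $\sum_{i=1}^{n+1}\ell_\alpha(\theta,S_i)$ over $\theta\in\mathbb R$. Neither raising nor lowering $\hat\theta$ can decrease the loss, so
$$
\#\{i:S_i>\hat\theta\}\le\alpha(n+1)\le\#\{i:S_i\ge\hat\theta\}.
$$
Writing $I=\{i:S_i=\hat\theta\}$, exchangeability gives
$$
1-\alpha\le\mathbb P(S_{n+1}\le\hat\theta)\le1-\alpha+\frac{\mathbb E|I|}{n+1}.
$$
Continuous scores have no ties, so $|I|\le1$ and we recover the usual conformal bounds.

Earlier proofs generalize "no ties" to "no $d+1$ points on a hyperplane". We generalize a different explanation of $|I|\le1$: a constant cannot follow one score as it moves while staying equal to another.

### 2.2 Linear classes

Let $\mathcal F=\{\Phi(\cdot)^\top\beta:\beta\in\mathbb R^d\}$ for a feature map $\Phi$. For each candidate value $s$ of the test score, fit
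$$
\hat g_s\in\operatorname*{argmin}_{g\in\mathcal F}L_s(g),\qquad
L_s(g)=\frac1{n+1}\Big(\sum_{i=1}^n\ell_\alpha(g(X_i),S_i)+\ell_\alpha(g(X_{n+1}),s)\Big).
$$
The prediction set of GCC is
$$
\hat C(X_{n+1})=\{y:S(X_{n+1},y)\le\hat g_{S(X_{n+1},y)}(X_{n+1})\}. \tag{2.1}
$$

**Theorem 1** (GCC, Theorem 2). *Every non-negative $f\in\mathcal F$ with $\mathbb Ef(X)>0$ satisfies*
$$
\mathbb P_f\big(Y_{n+1}\in\hat C(X_{n+1})\big)\ge1-\alpha .
$$
*If the law of $S\mid X$ is continuous, then every $f\in\mathcal F$ satisfies*
$$
\Big|\mathbb E\big[f(X_{n+1})\big(\mathbf 1\{Y_{n+1}\in\hat C(X_{n+1})\}-(1-\alpha)\big)\big]\Big|
\le\frac d{n+1}\,\mathbb E\max_{1\le i\le n+1}|f(X_i)| .
$$

Taking $f$ to be the indicator of a group gives group-conditional coverage.

**Corollary 1** (GCC, Corollary 1). *Let $\mathcal F$ be spanned by the indicators of $d$ possibly overlapping groups, and let $G$ be one of them with $\mathbb P(X\in G)>0$. The coverage conditional on $X_{n+1}\in G$ is at least $1-\alpha$. If $S\mid X$ is continuous, it is at most $1-\alpha+d/((n+1)\mathbb P(X\in G))$.*

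The proof of Theorem 1 follows the warm-up. Moving the fit in the directions $\pm f$ shows that only interpolated points contribute to the coverage error, and (1.1) shows that there are at most $d$ of them.

### 2.3 Related work

Reading the balance of residual signs from one-sided derivatives goes back to Koenker and Bassett (1978); see also Koenker (2005, Section 2.2). Jung et al. (2023) connected the optimality condition to group coverage, and GCC combined it with exchangeability of the augmented fit. GCC compute the subdifferential of the objective, choose a multiplier at each interpolated point, and then bound the multipliers. Duchi (2025, Lemma 4.7) uses directional derivatives instead, for non-negative weights and no penalty. That is the simplest earlier version of this step that we know, and our first step is its extension to signed weights and penalties. We do not need the penalty to be convex, as it is taken to be in the proof of GCC and in the generalization by Shen and Yu (2026).

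To count interpolated points, GCC condition on the covariates and take a union bound over subsets of size $d+1$. They place the scores of each subset in a row space, and then use the fact that a product of continuous laws gives no mass to a proper subspace. Bairaktari et al. (2025) argue in the same way. Gibbs et al. (2025b, Lemma A.3) show that the interpolated feature vectors are linearly independent, using a union bound over interpolated sets and their subsets of maximal rank. Our Lemma 1 reaches the same conclusion by subtracting two fits. The only null sets it uses are finite subsets of the line.

For kernel classes, GCC start afresh. They combine the stability theorem of Bousquet and Elisseeff (2002), norm bounds on both parts of the fit, a small-ball estimate, a net over $\beta$, and a high-moment calculation. We reuse (1.1), and retain from their argument only the standard comparison of two minimizers with their midpoint.

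Perturbing a response while the interpolated set stays fixed is familiar from work on degrees of freedom and solution paths. Li et al. (2007) use it to identify $|I|$ as the effective dimension of kernel quantile regression, and Liu et al. (2025) follow the interpolated set as the imputed score varies. These works solve the optimality equations along the path. We obtain a second fit with the same interpolated set from the pigeonhole principle alone, and use it to bound $|I|$.

## 3 Extension to penalized classes

Now let $\mathcal F$ be any vector space of functions, with a penalty $\mathcal R:\mathcal F\to\mathbb R$. Take
$$
\hat g_s\in\operatorname*{argmin}_{g\in\mathcal F}\ \{L_s(g)+\mathcal R(g)\},
$$
and define $\hat C$ by (2.1). For the fit at the true test score, write
$$
\hat g=\hat g_{S_{n+1}},\qquad r_i=S_i-\hat g(X_i),\qquad I=\{i:r_i=0\},\qquad
\mathcal R'(f)=\frac d{dt}\mathcal R(\hat g+tf)\Big|_{t=0}.
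$$

**Theorem 2** (GCC, Theorem 3). *Suppose that $t\mapsto\mathcal R(g+tf)$ is differentiable for all $f,g\in\mathcal F$. Every non-negative $f\in\mathcal F$ with $\mathbb Ef(X)>0$ satisfies*
$$
\mathbb P_f\big(Y_{n+1}\in\hat C(X_{n+1})\big)\ge1-\alpha-\frac{\mathbb E\,\mathcal R'(f)}{\mathbb Ef(X)} . \tag{3.1}
$$
*Moreover, every $f\in\mathcal F$ satisfies*
$$
\mathbb E\big[f(X_{n+1})\big(\mathbf 1\{Y_{n+1}\in\hat C(X_{n+1})\}-(1-\alpha)\big)\big]
=-\mathbb E\,\mathcal R'(f)+\epsilon_{\rm int}(f), \tag{3.2}
$$
*where $|\epsilon_{\rm int}(f)|\le\mathbb E\big[|f(X_{n+1})|\,\mathbf 1\{r_{n+1}=0\}\big]$.*

### 3.1 Specialization to kernel classes

To apply (3.2), one needs to know that interpolation is rare. Let $\mathcal F_K$ be the reproducing kernel Hilbert space of a kernel $K$, fix $\lambda>0$, and take
$$
\mathcal F=\{g=g_K+\Phi^\top\beta:\ g_K\in\mathcal F_K,\ \beta\in\mathbb R^d\},\qquad
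\mathcal R(g)=\lambda\|g_K\|_K^2 .
$$
We identify $g$ with the pair $(g_K,\beta)$, so the decomposition of a function need not be unique. Here $\mathcal R'(f)=2\lambda\langle\hat g_K,f_K\rangle_K$.

**Proposition 1.** *Suppose that $K(x,x)\le\kappa^2$ for all $x$, where $\kappa>0$, and that $S\mid X$ has a density uniformly bounded by $B$. Then*
$$
\mathbb E\big[\,|I|\ \big|\ X_1,\dots,X_{n+1}\big]\le2d+\frac{B\kappa^2}{2\lambda}, \tag{3.3}
$$
*and every $f\in\mathcal F$ satisfies*
$$
|\epsilon_{\rm int}(f)|\le\frac{2d+B\kappa^2/(2\lambda)}{n+1}\ \mathbb E\max_{1\le i\le n+1}|f(X_i)| .
$$

Proposition 1 of GCC has the factor $O(d\log(n)/(\lambda n))$ in this bound, and also imposes moment conditions on the features, scores and weights.

The constant in the second term of (3.3) cannot be lowered. Take $d=0$, distinct covariates, and $K(x,x')=\kappa^2\mathbf 1\{x=x'\}$. The regression then splits into $n+1$ scalar problems, and $i\in I$ exactly when $2\lambda(n+1)S_i/\kappa^2\in[-\alpha,1-\alpha]$. Equality holds in (3.3) whenever the density equals $B$ on this range of scores.

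## References

Bairaktari, K., Wu, J. and Wu, Z. S. (2025). Kandinsky conformal prediction: beyond class- and covariate-conditional coverage. arXiv:2502.17264.

Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). The limits of distribution-free conditional predictive inference. *Information and Inference*, 10, 455–482.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research*, 2, 499–526.

Duchi, J. C. (2025). A few observations on sample-conditional coverage in conformal prediction. arXiv:2503.00220.

Gibbs, I., Cherian, J. J. and Candès, E. J. (2025a). Conformal prediction with conditional guarantees. *Journal of the Royal Statistical Society, Series B*, 87. arXiv:2305.12616.

Gibbs, I., Cherian, J. J. and Candès, E. J. (2025b). Correcting the coverage bias of quantile regression. arXiv:2511.00820.

Jung, C., Noarov, G., Ramalingam, R. and Roth, A. (2023). Batch multivalid conformal prediction. *International Conference on Learning Representations*.

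Koenker, R. (2005). *Quantile Regression*. Cambridge University Press.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica*, 46, 33–50.

Li, Y., Liu, Y. and Zhu, J. (2007). Quantile regression in reproducing kernel Hilbert spaces. *Journal of the American Statistical Association*, 102, 255–268.

Liu, Y., Jung, Y. J., Wu, Z., Jeong, S. W. and Donnat, C. (2025). SpeedCP: fast kernel-based conditional conformal prediction. arXiv:2509.24100.

Shen, Y. and Yu, M. (2026). Conditional predictive inference for general structured data with group symmetries. arXiv:2605.17934.

Tibshirani, R. J., Barber, R. F., Candès, E. J. and Ramdas, A. (2019). Conformal prediction under covariate shift. *Advances in Neural Information Processing Systems*, 32.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. *Asian Conference on Machine Learning*, 475–490.

Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

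## A Appendix

### A.1 Proofs of the coverage theorems

We treat the general theorem first, in the notation of Section 3. By (2.1), $Y_{n+1}$ is covered exactly when $r_{n+1}\le0$, so
$$
\mathbf 1\{Y_{n+1}\in\hat C(X_{n+1})\}-(1-\alpha)=\alpha-\mathbf 1\{r_{n+1}>0\}.
$$
Since $\hat g$ ignores the order of the data, the pairs $(X_i,r_i)$ are identically distributed.

**Proof of Theorem 2.** Replace $\hat g$ by $\hat g+tf$, with $t>0$ so small that no nonzero residual changes sign. The $i$th loss changes by $\alpha tf(X_i)+(r_i-tf(X_i))_+-(r_i)_+=tD_i$, where
$$
D_i=f(X_i)\big(\alpha-\mathbf 1\{r_i>0\}\big)+f(X_i)_-\,\mathbf 1\{r_i=0\}.
$$
The objective cannot decrease, so dividing by $t$ and letting $t\downarrow0$ gives
$$
\frac1{n+1}\sum_{i=1}^{n+1}D_i+\mathcal R'(f)\ge0 .
$$
(As $|D_i|\le|f(X_i)|$, this inequality for $\pm f$ also shows that $\mathcal R'(f)$ is integrable.) Take expectations and use $\mathbb ED_i=\mathbb ED_{n+1}$. With $\epsilon_{\rm int}(f)$ defined by (3.2), the result is
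$$
\epsilon_{\rm int}(f)\ge-\mathbb E\big[f(X_{n+1})_-\,\mathbf 1\{r_{n+1}=0\}\big]. \tag{A.1}
$$
If $f\ge0$, the right side vanishes, and dividing (3.2) by $\mathbb Ef(X)$ gives (3.1). For general $f$, apply (A.1) to both $f$ and $-f$. Since $\epsilon_{\rm int}(-f)=-\epsilon_{\rm int}(f)$, this gives the bound on $|\epsilon_{\rm int}(f)|$. ∎

**Lemma 1.** *If $\mathcal F=\{\Phi^\top\beta:\beta\in\mathbb R^d\}$ and $S\mid X$ is continuous, then $|I|\le d$ almost surely.*

**Proof.** Fix $i$, all the covariates, and all the scores except $S_i$. Call a value of $S_i$ *bad* if it makes $i\in I$ while $i$ has no Lagrange function. (This is a rank condition on the $\Phi(X_j)$, $j\in I$, so it is measurable in the data.)

Two different bad values cannot produce the same set $I$, because (1.1) would then supply a Lagrange function. Hence there are finitely many bad values, and $S_i$, whose conditional law has no atoms, almost surely avoids them.

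So almost surely every $i\in I$ has a Lagrange function $h_i\in\mathcal F$. As $h_i(X_j)=\mathbf 1\{i=j\}$ for $i,j\in I$, these functions are linearly independent, and $|I|\le d$. ∎

**Proof of Theorem 1.** Apply Theorem 2 with $\mathcal R=0$. The first claim is (3.1). The second follows from Lemma 1 and
$$
|\epsilon_{\rm int}(f)|\le\frac1{n+1}\,\mathbb E\sum_{i\in I}|f(X_i)|
\le\frac1{n+1}\,\mathbb E\Big[|I|\max_{1\le i\le n+1}|f(X_i)|\Big], \tag{A.2}
$$
where the first inequality averages the bound of Theorem 2 over the identically distributed pairs $(X_i,r_i)$. ∎

### A.2 Proofs for kernel classes

In infinite dimensions the existence of Lagrange functions no longer limits $|I|$, so we also track their norms. Condition on the covariates throughout. For $i\in I$, let
$$
m_i=\inf\big\{\|h_K\|_K^2:\ h\in\mathcal F\text{ is a Lagrange function for } i\big\},
$$
with $\inf\emptyset=\infty$, and let $m_i=0$ for $i\notin I$. Each $m_i$ depends on the scores only through $I$, so it is measurable. The first lemma says that the quotient (1.1) has a small norm on average.

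**Lemma 2.** *Under the hypotheses of Proposition 1,*
$$
\mathbb E[m_i\mid X_1,\dots,X_{n+1}]\le \frac{B}{2\lambda(n+1)}.
$$

**Proof.** Fix the other scores, and write $g^s$, $I(s)$ and $m_i(s)$ for the values of $\hat g$, $I$ and $m_i$ when $S_i=s$. Consider
$$
V(s)=\min_{g\in\mathcal F}\Big\{\ell_\alpha(g(X_i),s)+\sum_{j\ne i}\ell_\alpha(g(X_j),S_j)+\lambda(n+1)\|g_K\|_K^2\Big\}.
$$
The expression in braces is jointly convex in $(g,s)$, and its difference quotients in $s$ lie in $[-\alpha,1-\alpha]$. Thus $V$ is convex, and its right derivative $V'$ is non-decreasing with values in that interval.

By Lebesgue's theorem, a non-decreasing function is differentiable almost everywhere, and the integral of its derivative is at most its total increase. So $V''\ge0$ exists almost everywhere and $\int V''\le1$. Wherever $V''(s)$ exists, integrating $V'$ gives
$$
V(s+t)=V(s)+V'(s)t+\tfrac12V''(s)t^2+o(t^2).
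$$
Use $(g^s+g^{s+t})/2$ as a candidate in the problem at $s+t/2$. Joint convexity of the loss and the parallelogram law give
$$
\frac{\lambda(n+1)}2\,\|g^{s+t}_K-g^s_K\|_K^2
\le V(s)+V(s+t)-2V(s+t/2)=\tfrac14V''(s)t^2+o(t^2). \tag{A.3}
$$

The map $s\mapsto I(s)$ has finitely many level sets, and a subset of $\mathbb R$ has at most countably many isolated points. Hence, for almost every $s$, there are arbitrarily small $t\ne0$ with $I(s+t)=I(s)$. If $i\in I(s)$, each such $(g^{s+t}-g^s)/t$ is a Lagrange function by (1.1), and (A.3) yields
$$
m_i(s)\le\frac{V''(s)}{2\lambda(n+1)} .
$$
This bound is trivial if $i\notin I(s)$. Integrating it against the density of $S_i$, which is at most $B$, proves the lemma. ∎

The second lemma is the quantitative form of linear independence.

**Lemma 3.** *If $K(x,x)\le\kappa^2$ for all $x$, then $|I|\le2d+\kappa^2\sum_{i=1}^{n+1}m_i$.*

**Proof.** We may assume that $I$ is non-empty and that every $m_i$ is finite. Choose Lagrange functions $h_i$ for $i\in I$. Let $\Pi$ be the orthogonal projection of $\mathbb R^I$ onto the orthogonal complement of $\{(\Phi(X_j)^\top\beta)_{j\in I}:\beta\in\mathbb R^d\}$, so that $\operatorname{tr}\Pi\ge|I|-d$. Put $u_i=\sum_{j\in I}\Pi_{ij}K(X_j,\cdot)$. Since $\Pi$ annihilates the linear part of $h_i$,
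$$
\Pi_{ii}=\sum_{j\in I}\Pi_{ij}h_i(X_j)=\langle h_{i,K},u_i\rangle_K
\le\frac{\kappa^2}2\|h_{i,K}\|_K^2+\frac1{2\kappa^2}\|u_i\|_K^2 .
$$
The matrix $M=(K(X_j,X_k))_{j,k\in I}$ is positive semidefinite, so
$$
\sum_{i\in I}\|u_i\|_K^2=\operatorname{tr}(\Pi M\Pi)\le\operatorname{tr}M\le\kappa^2|I|.
$$
Summing the bound on $\Pi_{ii}$ over $i\in I$ therefore gives
$$
|I|-d\le\frac{\kappa^2}2\sum_{i\in I}\|h_{i,K}\|_K^2+\frac{|I|}2 .
$$
Rearrange and take the infimum over the $h_i$. ∎

**Proof of Proposition 1.** Taking conditional expectations in Lemma 3 and applying Lemma 2 gives (3.3). Inequality (A.2) holds for any class and penalty in Theorem 2. Conditioning on the covariates in its right side and inserting (3.3) gives the bound on $\epsilon_{\rm int}(f)$. ∎
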